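# Partial Abstention and Optimal Rates for Submodular Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In structured prediction, a learner labels $k$ coordinates at once and is often charged a submodular function of its set of mistakes. For a single label, the option to abstain at a cost just below $1/2$ is known to give fast rates with no assumption on the noise. We settle the corresponding question for structured prediction. For every bounded increasing submodular loss and every class of VC dimension $d$, a learner that may abstain on any subset of the coordinates at cost $1/2-\gamma$ attains excess risk $O\big((d\log(e+n\gamma^2/d)+\log(1/\delta))/(\gamma n)\big)$ from $n$ examples. This bound is independent of $k$, and its dependence on $d$, $n$ and $\gamma$ is optimal throughout the range $\sqrt{d/n}\le\gamma\le1/8$. Without abstention we obtain the rate $\tilde O(\sqrt{d/n})$, again with no dependence on $k$. We also reduce the online problem, without loss, to the prediction of a single label. Both statistical results fail if submodularity is relaxed to fractional subadditivity.

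## 1 Introduction

Many learning tasks ask for a whole array of labels: one for each pixel of an image, each token of a sentence, or each perturbation of an input. The mistakes are then often scored together, by a submodular function of the set of wrong coordinates. This model covers Hamming loss, exact-match loss, the Jaccard loss of image segmentation (Yu and Blaschko, 2020; Berman et al., 2018), and the worst-case loss of adversarial robustness (Montasser et al., 2019).

One would like a guarantee for these problems with three features. It should be agnostic, meaning that it compares with the best hypothesis in a class under every distribution. It should depend on the VC dimension $d$ of the underlying classifier and not on the number $k$ of coordinates, which for perturbations can be exponential in the input dimension. Finally, it should decay like $1/n$ in the sample size $n$.

Existing results give only parts of such a guarantee. Agnostic rates faster than $1/\sqrt n$ are impossible in general, and fast rates for structured prediction have relied on margin conditions (Cabannes et al., 2021). For a single label, Bousquet and Zhivotovskiy (2021) and Neu and Zhivotovskiy (2020) showed that a reject option can replace these conditions. Abstention on part of a structured output has been studied mainly through Bayes rules and surrogate losses (Garcia et al., 2018; Nguyen and Hüllermeier, 2021; Finocchiaro et al., 2022, 2025).

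As for the dependence on $k$, uniform convergence gives the rate $\sqrt{d\log(nk)/n}$. One can remove $k$ when the loss is a Lipschitz function of the average error (Raman et al., 2023). For the worst-case loss no proper learner can do so, although improper ones can (Montasser et al., 2019), and bagging achieves sample complexity linear in $d$ (Montasser, 2026). For general submodular losses, we know of no earlier agnostic excess risk bound that is independent of $k$, at any rate.

We show that partial abstention gives all three features for every submodular loss (§ 3). The learner bags a rule that selects two hypotheses, and abstains where the resulting vote is close. We then remove the dependence on $k$ for learners that may not abstain, at a rate within a logarithm of optimal (§ 4). In § 5 we give the online counterpart. In § 6 we prove a lower bound that matches § 3, and show that fractionally subadditive losses admit no statistical guarantee independent of $k$. Our results concern sample complexity and regret, not running time.

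## 2 Background

### 2.1 Notation

A table of notation appears in § A. Let $[k]=\{1,\dots,k\}$. For $q\in\mathbb R^k$, write $\{q>a\}=\{i: q_i>a\}$ and $q(A)=\sum_{i\in A}q_i$. Scalar functions act on vectors coordinatewise. The letter $C$ denotes a positive absolute constant whose value may change between uses.

An example is a pair $z=(x,y)\in\mathcal Z=\mathcal X\times\Sigma^k$, where $\Sigma$ is the label alphabet. We take $\mathcal X$ and $\Sigma$ to be finite. No bound depends on their sizes. Finiteness avoids questions of measurability and justifies the minimax theorem in § 4.

A class $\mathcal H$ consists of hypotheses $h:\mathcal X\times[k]\to\Sigma$. The *mistake set* of $h$ is $M(h,z)=\{i:h(x,i)\ne y_i\}$. Throughout, $d\ge1$ bounds the VC dimension of the family
$$\big\{\{(z,i): i\in M(h,z)\}\ :\ h\in\mathcal H\big\}.$$
For binary labels, this is the VC dimension of $\mathcal H$ on the domain $\mathcal X\times[k]$. For larger alphabets it is the graph dimension.

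A *vote* is a probability distribution $w$ on $\mathcal H$. Its *error profile* $q(w,z)\in[0,1]^k$ is given by $q(w,z)_i=\Pr_{h\sim w}[i\in M(h,z)]$. We identify a hypothesis with the vote concentrated on it. A *pair* is a vote that gives weight $1/2$ to each of two hypotheses, which may coincide.

### 2.2 Polymatroids and the Lovász extension

We call $f:2^{[k]}\to[0,1]$ a *polymatroid* if it is increasing, $f(\varnothing)=0$, and $f(A\cap B)+f(A\cup B)\le f(A)+f(B)$ for all $A,B$. Each example $z$ has a polymatroid $f_z$, and the map $z\mapsto f_z$ is known to the learner. The loss of a hypothesis is $\ell(h,z)=f_z(M(h,z))$.

Let $K_z=\{s\in\mathbb R^k_+: s(A)\le f_z(A)\text{ for all }A\}$. Every $s\in K_z$ has $s([k])\le1$. For $q\in\mathbb R_+^k$, the Lovász extension of $f_z$ has two equivalent forms (Edmonds, 1970; Lovász, 1983):
$$F_z(q)=\int_0^\infty f_z(\{q>a\})\,da=\max_{s\in K_z}\langle s,q\rangle. \tag{1}$$
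We use the first form to round votes, and the second to prove generalization.

### 2.3 Partial abstention

Fix a cost $c=1/2-\gamma$ with $\gamma\in[0,1/2]$. A report $v\in(\Sigma\cup\{\bot\})^k$ abstains where $v_i=\bot$. Its loss is
$$\ell_c(v,z)=(1-c)\,f_z(\{i:v_i\notin\{y_i,\bot\}\})+c\,f_z(\{i:v_i\ne y_i\}). \tag{2}$$
On reports that never abstain, $\ell_c$ agrees with $\ell$. For $k=1$ and $f_z(\{1\})=1$, it is the reject-option loss of Chow (1970). For binary labels and $c=1/2$, it is half the structured abstain loss of Finocchiaro et al. (2022, 2025).

For a distribution $P$ on $\mathcal Z$, we write $\ell(h;P)=\mathbb E_{z\sim P}\,\ell(h,z)$, and likewise for other losses. The risk of a randomized predictor also averages over its randomness. *Excess risk* is always measured against $\min_{h\in\mathcal H}\ell(h;P)$.

### 2.4 Running examples

If $f_z(A)=|A|/k$, then $\ell$ is Hamming loss, and each abstention costs $c/k$.

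If $f_z(A)=\mathbf 1[A\ne\varnothing]$, then $\ell$ is exact-match loss. Now $\ell_c$ charges $1$ if some answer is wrong, $c$ if the report is correct but incomplete, and $0$ otherwise. Adversarial robustness is the special case where $h(x,i)$ is the output of a classifier on the $i$th perturbation of $x$, and all entries of $y$ are equal. Taking $f_z(A)=\min\{1,|A|/r\}$ for $1\le r\le k$ interpolates between these two examples.

Jaccard loss corresponds to $f_z(A)=|A|/|A\cup\{i:y_i=1\}|$, with $0/0=0$. This example is why we allow $f_z$ to depend on $z$.

### 2.5 Tools from VC theory

We use three standard facts about a set family of VC dimension at most $d$.

- **(V1)** It has at most $(em/d)^d$ traces on $m\ge d$ points (Sauer, 1972).
- **(V2)** For every probability measure $\mu$ and $\epsilon\in(0,1]$, it has a subfamily of size at most $(C/\epsilon)^d$ that is an $\epsilon$-cover for the distance $\mu(A\triangle B)$ (Haussler, 1995).
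- **(V3)** Given $m\ge d$ i.i.d. points, consider the largest probability of a member that contains none of them. Its expectation is at most $Cd\log(em/d)/m$ (Blumer et al., 1989).

We also use the entropy bound of Dudley (1967). Here and below, $\sigma_1,\sigma_2,\dots$ are independent uniform signs, and $\|g\|_N^2=\frac1N\sum_{j=1}^Ng_j^2$.

- **(V4)** If a finite set $G\subset\mathbb R^N$ has $\|g\|_N\le\alpha$ for all $g\in G$, and has covering numbers $\mathcal N(\epsilon)$ in this norm, then $\mathbb E\max_{g\in G}\sum_j\sigma_jg_j\le C\sqrt N\int_0^\alpha\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon$.

## 3 Abstention gives fast rates for every submodular loss

We first replace $\ell_c$ by a convex loss on votes. We then find a pair that beats every hypothesis on a given sample, with a margin that controls its variance. This pair may overfit badly when $k$ is large, but we show that its average over subsamples does not. Proofs of the lemmas are in § B.

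### 3.1 Votes can be rounded without loss

Define
$$\phi(t)=t-2\gamma\min\{t,1-t\},\qquad L_c(w,z)=F_z\big(\phi(q(w,z))\big).$$
The function $\phi$ is convex and nondecreasing on $[0,1]$, and it maps $0,\frac12,1$ to $0,c,1$. It is a rescaling of the generalized hinge of Bartlett and Wegkamp (2008). By eq. (1), $L_c(\cdot,z)$ is convex and takes values in $[0,1]$, and $L_c(h,z)=\ell(h,z)$.

A *score table* consists of numbers $a_i(b)\in[0,1]$, for $i\in[k]$ and $b\in\Sigma$, such that $a_i(b)+a_i(b')\le1$ whenever $b\ne b'$. To *round* the table, draw one threshold $\tau$ uniformly from $[1/2,1)$. Report $v_i=b$ if $a_i(b)>\tau$, and report $v_i=\bot$ if there is no such $b$.

**Lemma 1.** *Let $v$ be the rounding of a score table. For every example $z$, we have $\mathbb E_\tau\,\ell_c(v,z)\le F_z(\phi(q))$, where $q_i=1-a_i(y_i)$.*

For binary labels and $c=1/2$, this lemma follows from the affine decomposition of the Lovász hinge given by Finocchiaro et al. (2022). The rounding uses neither $y$ nor $f_z$.

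At each instance $x$, a vote $w$ gives the score table $a_i(b)=\Pr_{h\sim w}[h(x,i)=b]$. The resulting randomized predictor has $\ell_c$-risk at most $L_c(w;P)$. It therefore suffices to learn a vote with small $L_c$-risk.

### 3.2 A pair beats the class on the sample

For $h,h'\in\mathcal H$, let
$$\Delta(h,h',z)=f_z\big(M(h,z)\cup M(h',z)\big)-f_z\big(M(h,z)\cap M(h',z)\big).$$
Given a sample $S$, let $\operatorname{pair}(S)$ be the pair formed by
$$h_1\in\arg\min_{h\in\mathcal H}\sum_{z\in S}\ell(h,z),\qquad h_2\in\arg\min_{h\in\mathcal H}\sum_{z\in S}\big[\ell(h,z)-\gamma\Delta(h_1,h,z)\big].$$
Ties are broken by a fixed order on $\mathcal H$, so the order of $S$ is irrelevant. This two-step selection follows the star algorithm of Audibert (2007) and the use of midpoints for abstention by Bousquet and Zhivotovskiy (2021).

For $\kappa\in[0,1]$, let $\psi_\kappa(t)=t+\kappa|t|$. This function is convex and nondecreasing.

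**Lemma 2.** *For every sample $S$ and every $h\in\mathcal H$,*
$$\sum_{z\in S}\psi_{\gamma/2}\big(L_c(\operatorname{pair}(S),z)-\ell(h,z)\big)\le0.$$

### 3.3 Bagging removes the dependence on $k$

The losses $L_c(w,\cdot)$ need not satisfy any uniform convergence bound that is independent of $k$. The situation changes if we freeze one vector of $K_z$ at each example, since the loss then becomes a weighted sum of single-label losses with total weight at most one. The next lemma bounds the resulting offset Rademacher complexity, in the spirit of Liang et al. (2015).

**Lemma 3.** *Fix examples $z_1,\dots,z_N$, vectors $s^j\in K_{z_j}$, and $2$-Lipschitz functions $\chi_j:[0,1]\to[-2,2]$. Let $g_j(w)=\chi_j(\langle s^j,\phi(q(w,z_j))\rangle)$. Then for every $\kappa\in(0,1]$,*
$$\mathbb E\max_{\text{pairs }w}\ \sum_{j=1}^N\big(\sigma_jg_j(w)-\kappa|g_j(w)|\big)\le\frac{Cd}{\kappa}\log\Big(e+\frac{N\kappa^2}{d}\Big).$$
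*Moreover, $\mathbb E\max_{h\in\mathcal H}\sum_j\sigma_j\langle s^j,q(h,z_j)\rangle\le C\sqrt{dN}$.*

Let $\mathcal A$ be a map from samples to votes. Its *bagged* version $\overline{\mathcal A}(S)$ is the average of $\mathcal A$ over all $2^{|S|}$ subsequences of $S$ (cf. Breiman, 1996). Given $z_1,\dots,z_N$, let $T=\{j:\sigma_j=-1\}$. Write $z_T$ for the corresponding subsequence, and $z_{-j}$ for the sample with $z_j$ removed. Then
$$\overline{\mathcal A}(z_{-j})=\mathbb E\big[\mathcal A(z_T)\mid j\notin T\big]. \tag{3}$$

The left side does not depend on $T$. We may therefore freeze the vectors $s^j$ at the leave-one-out votes before drawing $T$. The use of bagging to obtain bounds independent of $k$ is due to Montasser (2026) in the case of adversarial robustness.

**Proposition 4.** *Let $\gamma>0$ and $\kappa=\gamma/6$. For all $z_1,\dots,z_N$ and all $h\in\mathcal H$,*
$$\sum_{j=1}^N\psi_\kappa\Big(L_c\big(\overline{\operatorname{pair}}(z_{-j}),z_j\big)-\ell(h,z_j)\Big)\le B_N:=\frac{Cd}{\gamma}\log\Big(e+\frac{N\gamma^2}{d}\Big).$$

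*Proof.* Let $\bar w_j=\overline{\operatorname{pair}}(z_{-j})$. Choose $s^j\in K_{z_j}$ attaining the maximum in eq. (1) at the vector $\phi(q(\bar w_j,z_j))$, and define
$$u_j(w)=\langle s^j,\phi(q(w,z_j))\rangle-\ell(h,z_j).$$
The function $u_j$ is convex. It satisfies $u_j(w)\le L_c(w,z_j)-\ell(h,z_j)$, with equality at $w=\bar w_j$.

Put $w_T=\operatorname{pair}(z_T)$. By eq. (3) and Jensen's inequality, the sum in the statement is at most
$$\sum_j\mathbb E\big[\psi_\kappa(u_j(w_T))\mid j\notin T\big]=2\,\mathbb E\sum_{j\notin T}\psi_\kappa(u_j(w_T)).$$
Since $3\kappa=\gamma/2$ and $\psi_{3\kappa}$ is nondecreasing, Lemma 2 gives $\sum_{j\in T}\psi_{3\kappa}(u_j(w_T))\le0$. Evaluating every $u_j$ at $w_T$, we obtain
$$\sum_{j\notin T}\psi_\kappa(u_j)\le\sum_{j\notin T}\psi_\kappa(u_j)-\sum_{j\in T}\psi_{3\kappa}(u_j)=\sum_{j=1}^N\big(\sigma_j\psi_{2\kappa}(u_j)-\kappa|u_j|\big).$$
Let $g_j=\psi_{2\kappa}\circ u_j$. These functions do not depend on $T$, have the form required by Lemma 3, and satisfy $|g_j|\le2|u_j|$. The last sum is thus at most the maximum over pairs $w$ of $\sum_j(\sigma_jg_j(w)-\frac\kappa2|g_j(w)|)$. Lemma 3 completes the proof. ∎

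### 3.4 From leave-one-out error to risk

Given $z_1,\dots,z_n$, let $w_t=\overline{\operatorname{pair}}(z_1,\dots,z_{t-1})$. The learner outputs the average $\hat w$ of the votes $w_t$ over $t\in I=\{\lfloor n/2\rfloor+1,\dots,n\}$. We analyze it with the forward and reverse martingale method of Aden-Ali et al. (2023). The absolute value inside $\psi_\kappa$ pays for the variance in both directions.

**Theorem 5.** *Let $\gamma\in(0,1/2]$ and $\delta\in(0,1)$. For every $P$, with probability at least $1-\delta$ over $n$ i.i.d. examples,*
$$L_c(\hat w;P)-\min_{h\in\mathcal H}\ell(h;P)\le C\,\frac{d\log(e+n\gamma^2/d)+\log(2/\delta)}{\gamma n}.$$
*The same bound holds for the excess $\ell_c$-risk of the rounding of $\hat w$.*

*Proof.* Let $h$ minimize $\ell(\cdot;P)$. Set $\kappa=\gamma/6$ and $\lambda=\kappa/4$, and define
$$\xi_t=L_c(w_t,z_t)-\ell(h,z_t),\qquad \eta_t=\psi_{\kappa/2}(\xi_t),\qquad\rho_t=L_c(w_t;P)-\ell(h;P).$$
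We have $|\xi_t|\le1$ and $\eta_t^2\le2|\xi_t|$. The inequality $e^a\le1+a+a^2$, valid for $|a|\le1$, then gives
$$e^{\lambda\eta_t}\le1+\lambda\psi_\kappa(\xi_t),\qquad e^{-\lambda\eta_t}\le1-\lambda\xi_t. \tag{4}$$

Let $\mathcal G_t$ be generated by the multiset $\{z_1,\dots,z_t\}$ and by $z_{t+1},\dots,z_n$. Given $\mathcal G_t$, the example $z_t$ is uniform in that multiset, and $\eta_{t+1},\dots,\eta_n$ are determined. Proposition 4 and eq. (4) give
$$\mathbb E[e^{\lambda\eta_t}\mid\mathcal G_t]\le1+\lambda B_t/t\le e^{\lambda B_n/t}.$$
We apply this bound for each $t\in I$ in increasing order. Since $\sum_{t\in I}1/t\le1$, we get $\mathbb E\exp(\lambda\sum_{t\in I}\eta_t)\le e^{\lambda B_n}$.

In the forward direction, eq. (4) gives $\mathbb E[e^{-\lambda\eta_t}\mid z_1,\dots,z_{t-1}]\le e^{-\lambda\rho_t}$. Hence $\mathbb E\exp(\lambda\sum_{t\in I}(\rho_t-\eta_t))\le1$.

Now apply Markov's inequality to both bounds. With probability at least $1-\delta$,
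$$\sum_{t\in I}\rho_t\le B_n+\frac2\lambda\log\frac2\delta.$$
Dividing by $|I|\ge n/2$ and using the convexity of $L_c$ proves the first claim. Lemma 1 gives the second. ∎

When $\gamma$ is very small, it is better to train as if abstention were slightly cheaper. Define
$$\bar\gamma=\max\{\gamma,\sqrt{d/n}\},\qquad\operatorname{Rate}(n,d,\gamma)=\frac{d\log(e+n\bar\gamma^2/d)}{\bar\gamma n}.$$

**Corollary 6.** *Let $\gamma\in[0,1/2]$. Some learner outputs a vote whose expected excess $L_c$-risk is at most $C\operatorname{Rate}(n,d,\gamma)$. For each $\delta$, some learner outputs a vote whose excess $L_c$-risk is at most $C\sqrt{(d+\log(2/\delta))/n}$ with probability at least $1-\delta$.*

*Proof.* By eq. (1), $L_{1/2-\gamma}\le L_{1/2-\gamma'}+(\gamma'-\gamma)_+$. For the first claim, apply Theorem 5 with $\gamma'=\bar\gamma$ and integrate the tail. The term $(\bar\gamma-\gamma)_+$ vanishes unless $\bar\gamma=\sqrt{d/n}$, in which case it is at most $\operatorname{Rate}(n,d,\gamma)$. For the second claim, take $\gamma'=\sqrt{(d+\log(2/\delta))/n}$. In either case, the claim is trivial if $\gamma'>1/2$. ∎

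In robust binary classification, all entries of $y$ agree, and the second claim needs no abstention. Predict $+1$ wherever its share of the vote exceeds a common threshold drawn uniformly from $[0,1]$. The mistake set is then a uniformly random level set of $q(w,z)$, so its expected loss is $L_{1/2}(w,z)$. General label vectors require another argument, which we give next.

## 4 Learning without abstention

A learner that may not abstain can output the *plurality predictor* of a vote, which reports a most popular label at each coordinate. Its mistakes lie in $\{q\ge1/2\}$, so its loss is at most $2F_z(q)$. This factor of two destroys any excess risk bound. The obstacle is real: Finocchiaro et al. (2022) show that, for a fixed non-modular polymatroid, the Lovász hinge is inconsistent for the problem without abstention.

To recover the lost factor, we keep the upper half of the integral in eq. (1):
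$$f_z(\{q\ge1/2\})\le2\int_0^{1/2}f_z(\{q>a\})\,da=2F_z(q)-F_z\big((2q-1)_+\big).$$
For any $q^*\in\{0,1\}^k$, we have $(2q-1)_+\ge q^*-2|q-q^*|$ coordinatewise. Hence, for every $s\in K_z$,
$$f_z(\{q\ge1/2\})\le2F_z(q)-\langle s,q^*\rangle+2\langle s,|q-q^*|\rangle. \tag{5}$$

We will take $q^*$ to be the error profile of the best hypothesis. The last term is then small if the vote imitates that hypothesis on coordinates drawn from $s$. We arrange this by guessing a few of its mistakes, in logarithmically many stages. Each stage uses the following simpler form of Proposition 4.

**Lemma 7.** *For every map $\mathcal A$ from samples to votes and all $z_1,\dots,z_N$,*
$$\sum_{j=1}^NF_{z_j}\big(q(\overline{\mathcal A}(z_{-j}),z_j)\big)\le2\,\mathbb E\sum_{j\in T}F_{z_j}\big(q(\mathcal A(z_T),z_j)\big)+C\sqrt{dN}.$$

**Theorem 8.** *For every $n\ge d$, there is a randomized learner that outputs a plurality predictor and, for every $P$, has expected excess risk at most*
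$$C\sqrt{d/n}\,\log(en/d).$$

*Proof.* There are finitely many deterministic maps from $\mathcal Z^n$ to plurality predictors. By the minimax theorem, it therefore suffices to fix a finitely supported prior on $(P,h)$, with $h\in\mathcal H$, and to give a learner that knows the prior. We must bound its expected risk minus $\mathrm{opt}:=\mathbb E\,\ell(h;P)$.

Let $R=\lceil\log_2(1+n/d)\rceil$ and $m=\lfloor n/(4R+4)\rfloor$. If $m<d$, the claimed bound is trivial for large enough $C$. So assume $m\ge d$, and put $\epsilon=\sqrt{d/m}$. Take disjoint blocks $S_0,S_0',\dots,S_R,S_R'$ of $m$ examples each. At least $n/2$ examples remain for validation. Let $z$ be a fresh test example.

*The stages.* We first describe a process that receives some bits of information about $h$. It maintains a transcript $\Pi_t$, with $\Pi_0$ empty. Let $\mathcal A_t(S)$ be the posterior law of $h$ given $\Pi_t$ and a fresh sample $S$, defined to be uniform on events of probability zero. Stage $t$ has three steps.

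1. Form the vote $\bar w_t=\overline{\mathcal A_t}(S_t)$, and let $r_t$ be its plurality predictor.
2. For each possible example $z'$, let $s_t(z')\in K_{z'}$ attain the maximum in eq. (1) at the vector $q(\mathcal A_t(S_t,z'),z')$.
3. For each $z'\in S'_t$, independently select coordinate $i$ with probability $s_t(z')_i$, and select nothing with the remaining probability. For each selected $(z',i)$, receive the bit $\mathbf 1[i\in M(h,z')]$. Append $S_t$, $S_t'$, the selections and the bits to $\Pi_t$ to obtain $\Pi_{t+1}$.

By construction, $q(\mathcal A_t(S_t,z),z)=\mathbb E[q(h,z)\mid\Pi_t,S_t,z]$, and $s_t(z)$ is determined by the same variables. Hence
$$\Psi_t:=\mathbb E\,F_z\big(q(\mathcal A_t(S_t,z),z)\big)=\mathbb E\,\langle s_t(z),q(h,z)\rangle\in[0,\mathrm{opt}]. \tag{6}$$

*Two estimates.* Apply Lemma 7 to $\mathcal A_t$ and $(z_1,\dots,z_{m+1})=(S_t,z)$. These examples are exchangeable given $\Pi_t$. For fixed $T$ and $j\in T$, we have
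$$q(\mathcal A_t(z_T),z_j)=\mathbb E[q(h,z_j)\mid\Pi_t,z_T].$$
By Jensen's inequality, conditioning on all $m+1$ examples can only increase the expected value of $F_{z_j}$ at this vector. That expected value is therefore at most $\Psi_t$. Since $\mathbb E|T|=(m+1)/2$, we conclude that
$$\mathbb E\,F_z(q(\bar w_t,z))\le\Psi_t+C\epsilon. \tag{7}$$

Next, condition on $(P,h,\Pi_t,S_t)$. The $m$ selections of stage $t$ are then i.i.d. Almost surely, every hypothesis in the support of $\bar w_{t+1}$ has the same bits as $h$ on these selections. Taking symmetric differences with a fixed set preserves VC dimension, so (V3) gives
$$\mathbb E\,\big\langle s_t(z),|q(\bar w_{t+1},z)-q(h,z)|\big\rangle\le Cd\log(em/d)/m\le C\epsilon. \tag{8}$$

*Some stage is good.* Apply eq. (5) with $q=q(\bar w_{t+1},z)$, $q^*=q(h,z)$ and $s=s_t(z)$. By eqs. (6)–(8),
$$\mathbb E\,\ell(r_{t+1};P)\le2\Psi_{t+1}-\Psi_t+C\epsilon=\mathrm{opt}+(D_t-2D_{t+1})+C\epsilon,$$
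where $D_t=\mathrm{opt}-\Psi_t\in[0,1]$. The middle terms telescope:
$$\sum_{t=0}^{R-1}2^t(D_t-2D_{t+1})=D_0-2^RD_R\le1.$$
Hence some $t<R$ satisfies $D_t-2D_{t+1}\le1/(2^R-1)\le d/n$. For this $t$, we have $\mathbb E\,\ell(r_{t+1};P)\le\mathrm{opt}+C\epsilon$.

*Removing the bits.* The actual learner draws its auxiliary randomness once. At each stage, it branches over all bit strings that $\mathcal H$ realizes on the selected coordinates. By (V1), this produces a list of at most $R(em/d)^{dR}$ plurality predictors, which contains $r_1,\dots,r_R$.

The learner returns the member of the list with the smallest validation loss. By Hoeffding's inequality, this selection adds at most $C\sqrt{dR\log(em/d)/n}$ to the expected risk. Since $R\le C\log(en/d)$ and $\epsilon\le C\sqrt{dR/n}$, the theorem follows. ∎

Unlike Theorem 5, this result is nonconstructive. The order $\sqrt{d/n}$ is necessary by Theorem 10 with $\gamma=0$. We do not know whether the extra logarithm is necessary.

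## 5 Online prediction reduces to a single label

In each of $n$ online rounds, the learner sees $x_t$ and draws a report $v_t$. The adversary chooses $y_t$ without seeing this draw, and then reveals it. The *single-label game* for $\mathcal H$ has instances in $\mathcal X\times[k]$ and one label per round. It charges $1$ for a mistake and $c$ for an abstention.

Hazan and Kale (2012) used the Lovász extension and threshold rounding for online submodular minimization. Here the maximizer in eq. (1) tells us which single coordinate to learn from.

**Theorem 9.** *Suppose a single-label learner maps each history and instance to a distribution on $\Sigma\cup\{\bot\}$, and has expected regret at most $\rho$ against $\mathcal H$ on every sequence of length at most $n$. Then some structured learner satisfies, for every adversary and every $h\in\mathcal H$,*
$$\mathbb E\sum_{t=1}^n\big(\ell_c(v_t,z_t)-\ell(h,z_t)\big)\le\rho.$$

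*Proof.* In round $t$, let $p_i$ be the distribution that the single-label learner would play on $(x_t,i)$. Round the score table $a_i(b)=p_i(b)+p_i(\bot)/2$.

Let $\lambda_i$ be the expected single-label loss of $p_i$ against $y_{t,i}$. The number $q_i=1-a_i(y_{t,i})$ is the mean of a variable that equals $0$, $1/2$ or $1$ according as a draw from $p_i$ is correct, abstains or errs. Thus $\phi(q_i)\le\lambda_i$ by convexity. By Lemma 1 and eq. (1), some $s\in K_{z_t}$ satisfies $\mathbb E_\tau\,\ell_c(v_t,z_t)\le\langle s,\lambda\rangle$. Moreover, $\langle s,q(h,z_t)\rangle\le\ell(h,z_t)$ for every $h$.

After seeing $y_t$, pass $((x_t,i),y_{t,i})$ to the single-label learner with probability $s_i$, and pass nothing with the remaining probability. The conditional expected increase in its regret against $h$ is $\langle s,\lambda-q(h,z_t)\rangle$. This is at least the expected structured regret of the round. Summing over rounds proves the claim. ∎

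For binary labels, Neu and Zhivotovskiy (2020) give single-label regret $O(\gamma^{-1}\log N)$ against $N$ experts. A class of Littlestone dimension $D$ can be simulated for $n$ rounds by at most $(n+1)^D$ experts (Ben-David et al., 2009). It also admits regret $O(\sqrt{Dn})$ without abstention (Alon et al., 2021). Theorem 9 therefore gives structured regret
$$O\Big(\min\Big\{\frac{\log|\mathcal H|}{\gamma},\ \frac{D\log(n+1)}{\gamma},\ \sqrt{Dn}\Big\}\Big)$$
for every $k$ and every choice of polymatroids.

## 6 Lower bounds

### 6.1 The rate with abstention is optimal

The next theorem matches Corollary 6 for each fixed polymatroid. Its hard instance is the usual sparse construction for bounded label noise (Massart and Nédélec, 2006; Raginsky and Rakhlin, 2011).

**Theorem 10.** *Let $n\ge d\ge1$ and $\gamma\in[0,1/8]$. Let $f_z=f$ for all $z$, where $f$ is any polymatroid with $f([k])=1$. There is a binary class of VC dimension $d$ such that every randomized learner has expected excess $\ell_c$-risk at least $\operatorname{Rate}(n,d,\gamma)/C$ under some distribution.*

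*Proof.* We use hypotheses and label vectors that are constant across coordinates. By eq. (1), there is a fixed $s\in K_z$ with $s([k])=1$. Then $\ell_c(v,z)$ is at least the expected single-label loss of $v_i$ for $i\sim s$, while $\ell(h,z)$ equals the single-label loss of $h$. It therefore suffices to treat $k=1$. We may include any randomness of the predictor in that of the learner.

Set
$$\beta=\max\{2\gamma,\tfrac14\sqrt{d/n}\},\qquad A=64n\beta^2/d,\qquad N=\lceil2A/\log A\rceil.$$
Then $\beta\le1/4$ and $A\ge4$. Also, $4\le N\le3A/\log A$ and $N\log N\ge A$.

Let $\mathcal X=[d]\times[N]$. For $\theta\in[N]^d$, let $h_\theta(a,b)=+1$ exactly when $b=\theta_a$. This class has VC dimension $d$. Under $P_\theta$, the instance $x$ is uniform, and its label equals $h_\theta(x)$ with probability $1/2+\beta$. Any report other than $h_\theta(x)$ has conditional excess loss at least $\beta-\gamma\ge\beta/2$.

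Draw $\theta$ uniformly. Fix a row $a$ and condition on the other entries of $\theta$. Let $Q$ be the corresponding distribution in which every point of row $a$ favors the label $-1$. Then
$$\mathrm{KL}(P_\theta^n\,\|\,Q^n)=\frac{2n\beta}{dN}\log\frac{1+2\beta}{1-2\beta}\le\frac{16n\beta^2}{dN}\le\frac{\log N}{4}.$$
By Fano's inequality, the learner differs from $h_\theta$ somewhere in row $a$ with probability at least $1-\frac14-\frac{\log2}{\log N}\ge\frac14$. Summing over rows, its expected excess risk is at least
$$\frac{\beta}{8N}\ge\frac{d\log A}{1536\,n\beta}.$$
The theorem follows because $\beta\le2\bar\gamma$ and $A\ge4n\bar\gamma^2/d\ge e+n\bar\gamma^2/d$. ∎

### 6.2 Fractional subadditivity does not suffice

A set function is *fractionally subadditive* if it is a maximum of functions $A\mapsto s(A)$ with $s\ge0$. Every polymatroid has this form. Since our generalization arguments use such a maximum, one might expect them to extend to the larger class. They do not, even for thresholds.

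**Theorem 11.** *Let $c\in(0,1/2]$, $n\ge1$ and $k=2^{\lceil8n/c\rceil}+1$. There are fractionally subadditive functions $f_z:2^{[k]}\to[0,1]$ and a binary class of VC dimension one such that every randomized learner has expected excess $\ell_c$-risk at least $c^2/16$ under some distribution.*

*Proof.* Let $m=\lceil8n/c\rceil$, $N=2^m$ and $\eta=c/4$. Take $\mathcal X=[m]$ and index the coordinates by $0,\dots,N$. For $\theta\in\{0,\dots,N-1\}$, let $h_\theta(x,i)=+1$ exactly when $i\,2^{x-1}\le\theta$. The positive sets are nested in $\theta$, so the VC dimension is one.

For $b\in\{0,1\}$, let $y^b_i=+1$ exactly when $i\equiv b\pmod2$. Put $i_0=0$ and $i_1=N$. Examples with label $y^b$ use the set function
$$f^b(A)=\max\Big\{\mathbf 1[i_b\in A],\ \eta\max_{0\le i<N}|A\cap\{i,i+1\}|\Big\}.$$
All other examples use $f^0$.

Under $P_\theta$, the instance $x$ is uniform and the label is $y^b$, where $b$ is the parity of $j=\lfloor\theta/2^{x-1}\rfloor$. The hypothesis $h_\theta$ is correct at $i_b$, $j$ and $j+1$. On any two adjacent coordinates other than $j,j+1$, it is constant, and so it makes exactly one mistake there. Its loss is therefore at most $\eta$.

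Draw $\theta$ uniformly. Its binary digits are independent. So if $x$ does not occur in the sample, then $b$ is uniform and independent of the report $v$. There are two cases.

- Suppose $v_0\ne+1$ or $v_N\ne-1$. Then $v$ disagrees with $y^b$ at $i_b$ for at least one $b$. The expected loss is at least $c/2=2\eta$.
- Suppose $v_0=+1$ and $v_N=-1$. For each $b$, one of these two answers is wrong, so both set values in eq. (2) are at least $\eta$. Let $i$ be the last coordinate with $v_i=+1$. When $b\not\equiv i\pmod2$, the report disagrees with $y^b$ at both $i$ and $i+1$, so the second set value is at least $2\eta$. The expected loss is at least $\eta(1+c/2)$.

The test instance occurs in the sample with probability at most $n/m\le c/8$. The expected excess risk is thus at least
$$\eta(1-c/8)(1+c/2)-\eta\ge\eta c/4=c^2/16. \qquad ∎$$

Learners that never abstain are a special case, so Theorem 8 also fails for these losses.

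## A Notation table

| Notation | Meaning |
|---|---|
| $k$, $n$, $d$ | Number of coordinates, sample size, VC dimension |
| $c=1/2-\gamma$ | Cost of abstention |
| $M(h,z)$ | Mistake set of the hypothesis $h$ |
| $q(w,z)$ | Error profile of the vote $w$ |
| $f_z$, $F_z$, $K_z$ | Polymatroid, its Lovász extension, its polytope |
| $\ell$, $\ell_c$ | Loss without and with abstention |
| $\phi(t)$ | $t-2\gamma\min\{t,1-t\}$ |
| $L_c(w,z)$ | $F_z(\phi(q(w,z)))$ |
| $\psi_\kappa(t)$ | $t+\kappa\lvert t\rvert$ |
| $\overline{\mathcal A}$ | Average of $\mathcal A$ over all subsequences |

## B Omitted proofs

### B.1 Proofs from § 3

*Proof of Lemma 1.* At most one label per coordinate has a score above $\tau\ge1/2$, so the rounding is well defined. We have $v_i\ne y_i$ exactly when $q_i\ge1-\tau$. If $v_i=b\notin\{y_i,\bot\}$, then $q_i\ge a_i(b)>\tau$. Since $f_z$ is increasing,
$$\mathbb E_\tau\,\ell_c(v,z)\le2(1-c)\int_{1/2}^1f_z(\{q>a\})\,da+2c\int_0^{1/2}f_z(\{q\ge a\})\,da.$$
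The slope of $\phi$ is $2c$ on $[0,1/2]$ and $2(1-c)$ on $[1/2,1]$. The right side therefore equals $\int_0^1f_z(\{q>a\})\phi'(a)\,da$. By a change of variables in eq. (1), this integral is $F_z(\phi(q))$. ∎

*Proof of Lemma 2.* Let $w=\operatorname{pair}(S)$. Fix $z$ and write $M_1,M_2$ for the mistake sets of $h_1,h_2$. The vector $\phi(q(w,z))$ equals $1$ on $M_1\cap M_2$, equals $c$ on $M_1\triangle M_2$, and vanishes elsewhere. By eq. (1) and submodularity,
$$L_c(w,z)=(1-c)f_z(M_1\cap M_2)+cf_z(M_1\cup M_2)\le\frac{\ell(h_1,z)+\ell(h_2,z)}2-\gamma\Delta(h_1,h_2,z).$$
Let a subscript $S$ denote summation over the sample. The definitions of $h_1$ and $h_2$ give
$$\begin{aligned}
L_{c,S}(w)&\le\tfrac12\ell_S(h_1)+\tfrac12\big[\ell_S(h_2)-\gamma\Delta_S(h_1,h_2)\big]-\tfrac\gamma2\Delta_S(h_1,h_2)\\
&\le\ell_S(h)-\tfrac\gamma2\big[\Delta_S(h_1,h)+\Delta_S(h_1,h_2)\big].
\end{aligned}$$

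Both $L_c(w,z)$ and $\ell(h_1,z)$ lie between $f_z(M_1\cap M_2)$ and $f_z(M_1\cup M_2)$, so they differ by at most $\Delta(h_1,h_2,z)$. For the same reason, $|\ell(h_1,z)-\ell(h,z)|\le\Delta(h_1,h,z)$. The final bracket above is therefore at least $\sum_{z\in S}|L_c(w,z)-\ell(h,z)|$. Rearranging proves the lemma. ∎

*Proof of Lemma 3.* Let $G=\{(g_j(w))_{j=1}^N:w\text{ is a pair}\}$. We first bound the covering numbers of $G$. Define the measure
$$\mu=\frac1N\sum_{j=1}^N\sum_{i=1}^ks^j_i\,\delta_{(z_j,i)},$$
which has total mass at most one. Let $\operatorname{dist}(h,h')$ be the $\mu$-mass of the points at which exactly one of $h,h'$ errs.

Consider pairs $w$ and $w'$, formed by $h_1,h_2$ and by $h_1',h_2'$. The number
$$\big|\langle s^j,\phi(q(w,z_j))-\phi(q(w',z_j))\rangle\big|$$
is at most one. It is also at most the $s^j$-mass of the coordinates where the mistakes of $h_1,h_1'$ or of $h_2,h_2'$ differ. Hence
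$$\|g(w)-g(w')\|_N^2\le4\big(\operatorname{dist}(h_1,h_1')+\operatorname{dist}(h_2,h_2')\big).$$
Normalizing a nonzero $\mu$ only increases distances, so (V2) applies. For each $\epsilon\in(0,1]$, it gives an $\epsilon$-cover $G_\epsilon\subseteq G$ with $\log|G_\epsilon|\le Cd\log(e/\epsilon)$.

Set $\alpha=\min\{1,d/(N\kappa^2)\}$, and let $\pi(g)$ be a nearest point to $g$ in $G_\alpha$. For each $g\in G$,
$$\sum_j(\sigma_jg_j-\kappa|g_j|)\le\sum_j\big(\sigma_j\pi(g)_j-\kappa|\pi(g)_j|\big)+\sum_j\sigma_j(g-\pi(g))_j+\kappa N\alpha.$$
We bound the expected maximum of each term on the right.

For the first term, every $g\in[-2,2]^N$ satisfies
$$\mathbb E\exp\Big(\kappa\sum_j(\sigma_jg_j-\kappa|g_j|)\Big)\le\exp\Big(\kappa^2\sum_j\big(g_j^2/2-|g_j|\big)\Big)\le1.$$
The expected maximum over $G_\alpha$ is therefore at most $\kappa^{-1}\log|G_\alpha|\le C(d/\kappa)\log(e/\alpha)$.

For the second term, the vectors $g-\pi(g)$ have norm at most $\alpha$. For $\epsilon\le\alpha$, they have an $\epsilon$-cover of size at most $|G_\epsilon||G_\alpha|$. By (V4), the expected maximum is at most
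$$C\alpha\sqrt{Nd\log(e/\alpha)}=C\sqrt{dN\alpha}\,\sqrt{\alpha\log(e/\alpha)}\le Cd/\kappa.$$

The third term is at most $d/\kappa$. Since $\log(e/\alpha)\le2\log(e+N\kappa^2/d)$, the first claim follows.

The second claim is trivial if $N<d$. Otherwise, let each $\chi_j$ be the identity, take $\kappa=\sqrt{d/N}$, and restrict to pairs whose two hypotheses coincide. Then $g_j(h)=\langle s^j,q(h,z_j)\rangle$, and the subtracted term is at most $\kappa N=\sqrt{dN}$. ∎

### B.2 Proof from § 4

*Proof of Lemma 7.* Choose $s^j\in K_{z_j}$ attaining the maximum in eq. (1) at $q(\overline{\mathcal A}(z_{-j}),z_j)$. Let $u_j(w)=\langle s^j,q(w,z_j)\rangle$. This function is linear in $w$ and does not depend on $T$. By eq. (3), the left side of the lemma equals
$$2\,\mathbb E\sum_{j\notin T}u_j(\mathcal A(z_T))=2\,\mathbb E\sum_{j\in T}u_j(\mathcal A(z_T))+2\,\mathbb E\sum_{j=1}^N\sigma_ju_j(\mathcal A(z_T)).$$
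In the first term, we use $u_j(w)\le F_{z_j}(q(w,z_j))$. By linearity, the second term is at most $2\,\mathbb E\max_{h\in\mathcal H}\sum_j\sigma_ju_j(h)$. Lemma 3 bounds this quantity by $C\sqrt{dN}$. ∎
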